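# A Short Proof of Continuous Type Preservation for Hybrid Synchronous Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid synchronous programs alternate between solving differential equations and running discrete resets triggered by zero-crossings. Dane, Chen, Pouzet and Jeannin gave a refinement type system for such programs, whose main result is continuous type preservation. We give a shorter proof. It obtains zero-crossings by minimizing the integral of a guard, treats finite and infinite segments together, and uses no soundness theorem of differential dynamic logic. Like the original, it assumes differentiable expressions and fixed global constants, and it imports type preservation for the discrete sublanguage. We interpret the rules as the original proof does, and show by counterexamples that their literal text needs this interpretation.

## 1 Introduction

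In a cyber-physical system, software acts at isolated instants on a plant that moves continuously, and a safety proof has to cover both kinds of behavior. The synchronous language Zélus [1] expresses both in one program. The state follows an ordinary differential equation (ODE) until a guard crosses zero upward, and a discrete stream then supplies a new initial state.

Chen et al. [2] developed refinement types for the discrete part of this language. Dane et al. [3] extended them to ODEs with resets and proved *continuous type preservation* [3, Lemma 3]: one step of a well-typed program produces a safe trajectory, a safe reset value and a well-typed residual program. Their proof uses a first-exit-time lemma for finite segments and a second lemma for infinite segments. It then treats the two operational rules separately, each time invoking the soundness of the differential invariant rule of differential dynamic logic (dL).

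This paper makes the following contributions:

1. A short argument that produces a zero-crossing from a minimum of the guard's integral. It replaces both auxiliary lemmas of [3].
2. A proof of all three conclusions of continuous type preservation, with a single argument for segments of any length. It uses elementary calculus and the discrete results that [3] also imports.

The whole proof is in Appendices A and B. As in [3], expressions are differentiable and global constants have fixed values. Some printed definitions in [3] omit conditions that its proof uses, and without them the result is false. We state these conditions in Sections 6 and 7 and justify each in Appendix C.

## 2 Preliminaries

### 2.1 Synchronous Programming and Refinement Types

The judgment $S;\sigma\vdash d\overset{w}{\hookrightarrow}d'$ says that the discrete stream expression $d$, with function environment $S$ and store $\sigma$, emits $w$ and continues as $d'$.

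A *state predicate* is a Boolean combination of comparisons between arithmetic expressions. All refinements in [3] are invariants $\{v:B\mid\Box Q(v)\}$, where $B$ is a base type and $Q$ a state predicate. We abbreviate this type to $\langle Q\rangle$. Constants and arithmetic expressions $c$ have the singleton type $\langle v=c\rangle$, and subtyping is implication.

### 2.2 Differential Invariants

Fix an ODE $\dot x=f(x)$. For an expression $h$, put $\dot h=\nabla h\cdot f$. By the chain rule, $(h\circ y)'=\dot h\circ y$ for every solution $y$.

Any state predicate $I$ can be built with $\wedge$ and $\vee$ from true, false and *atoms* $h\le0$ and $h<0$. To do so, push negations inward, write $h=0$ as $h\le0\wedge-h\le0$, and write $h\ne0$ as $h<0\vee-h<0$. The *differential condition* $\dot I$ is the conjunction of $\dot h\le0$ over all atoms of $I$. The usual versions of this condition [5, 6] imply ours, so they are covered as well.

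## 3 Zero-Crossings

We use the definition of [3] unchanged.

**Definition 1.** A point $b$ is a *zero-crossing* of a continuous function $g$ if there is $a\le b$ such that:

1. $g=0$ on $[a,b]$;
2. for every $\varepsilon>0$, $g$ is negative somewhere in $[a-\varepsilon,a)$;
3. for every $\varepsilon>0$, $g$ is positive somewhere in $(b,b+\varepsilon]$.

Thus $g$ may rest at zero, and it may oscillate infinitely often on either side.

## 4 Syntax

A hybrid program has the form

$$
e\;=\;\mathsf{let\ rec\ der}\ x:\langle P\rangle=f\ \ \mathsf{init}\ d_0\ \ \mathsf{reset}\ \big(\mathsf{up}(u_i)\to d_i\big)_{1\le i\le n}\ \ \mathsf{in}\ c .
$$

Here $x$ is a tuple of real variables, $P$ is a state predicate, and $d_0,\dots,d_n$ are arbitrary discrete stream expressions. The vector field $f$, the guards $u_i$ and the output $c$ are arithmetic expressions or tuples of them. We identify these with the differentiable functions of $x$ that they denote. In them and in refinements, global constants stand for their values.

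## 5 Motivating Examples

Both examples come from [3] and output their whole state. Variables in a reset refer to the state just before it.

### 5.1 Water Tank

The state is a level and a flow rate $(\ell,q)$, starting at $(5,5)$, with $f=(q,0)$. The resets are $\mathsf{up}(\ell-9)\to(\ell,-5)$ and $\mathsf{up}(1-\ell)\to(\ell,5)$. The requirement is $1\le\ell\le9$.

### 5.2 Automatic Braking

The state is a position, a speed and an acceleration $(p,q,\alpha)$, starting at $(0,1,1)$, with $f=(q,\alpha,0)$. Put $\beta=-0.2$ and $h=p-q^2/(2\beta)-5$. The resets are $\mathsf{up}(h+0.1)\to(p,q,\beta)$ and $\mathsf{up}(-q)\to(p,q,0)$. The requirement is $p<5$.

## 6 Hybrid Stream Semantics

A step of $e$ in $(S;\sigma)$ begins by running $d_0$, which emits a state $w_0$. It then follows a solution $y$ of $\dot x=f(x)$ with $y(0)=w_0$ for a duration $t_r\in(0,\infty]$. This duration is the first positive time that is a zero-crossing of some $u_i\circ y$, or $\infty$ if there is no such crossing. When $t_r$ is finite, $y$ is defined slightly beyond it, so that Definition 1 applies.

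The step emits the trace $v(t)=c(y(t))$ for real $t\in[0,t_r]$ and ends in one of two ways.

- **(S-LETREC-DER-FIN)** If $t_r<\infty$, let $j$ be the least index whose guard crosses at $t_r$. Its reset runs with $y(t_r)$ recorded as the last value of $x$:
$$S;\sigma[x\mapsto y(t_r)]\vdash d_j\overset{w}{\hookrightarrow}d_j'.$$
The step emits $v_r=c(w)$. The residual $e'$ is $e$ with the constant $w$ in place of $d_0$ and $d_j'$ in place of $d_j$.
- **(S-LETREC-DER-INF)** If $t_r=\infty$, there is no reset value, and $e'$ is the inert term $[\infty]$.

## 7 The Hybrid Type System

**Definition 2.** A guard $u$ is *active* at a state $w$ if $u(w)<0$, or if $u(w)=0$ and $\dot u(w)<0$. We write $A_w$ for the set of states $z$ such that $u_i(z)\le0$ for every guard $u_i$ active at $w$.

The typing rule of [3] asks for the same kind of refinement from the initializer and from each reset. We give it a name.

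**Definition 3.** A state predicate $K$ is a *start condition* if there is a state predicate $I$, its *witness*, such that for every $w$ satisfying $K$:

- **(K1)** $P(w)$ and $I(w)$ hold;
- **(K2)** $\dot I$ and $I\Rightarrow P$ hold along every solution on an interval $[0,t]$ that starts at $w$ and stays in $A_w$.

Our $P$, $I$ and $A_w$ are the $\phi$, $\phi_I$ and $\mathit{Active}$ of the rule in [3]. Conditions (K1) and (K2) are the facts that its proof extracts from the premises: initial validity, the differential condition and the bridge implication [3, Appendix D]. One can establish (K2) without mentioning solutions, by checking $\dot I$ and $I\Rightarrow P$ on all of $A_w$. We allow the weaker hypothesis (K2) because the braking example uses it.

Rule **(T-DER-FIN)** concludes $\Gamma\vdash e:\tau$ if, for some start conditions $K_0,\dots,K_n$,

$$
\begin{aligned}
&\text{(T1)} && \Gamma\vdash d_0:\langle K_0\rangle,\\
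&\text{(T2)} && \Gamma,\ x:\langle P\wedge u_i=0\rangle\vdash d_i:\langle K_i\rangle\qquad(1\le i\le n),\\
&\text{(T3)} && \Gamma,\ x:\langle P\rangle\vdash c:\tau .
\end{aligned}
$$

We have substituted $f$ for the symbol $\dot x$, which [3] keeps in the context. Rule **(T-DER-INF)** gives $[\infty]$ every type.

### 7.1 Type Safety

*Environment correspondence.* We write $\Gamma\approx(S;\sigma)$ when $\sigma$ binds each variable of $\Gamma$ to a value of its declared type.

*Discrete preservation.* We need two facts about the discrete language. In both, $\Gamma\approx(S;\sigma)$ and the refinements in $\Gamma$ are invariants.

- **(D1)** If $\Gamma\vdash d:\langle Q\rangle$ and $S;\sigma\vdash d\overset{w}{\hookrightarrow}d'$, then $Q(w)$ holds and $\Gamma\vdash d':\langle Q\rangle$.
- **(D2)** If a constant $w$ satisfies $Q$, then $\Gamma\vdash w:\langle Q\rangle$. If $c$ is arithmetic and $\Gamma,x:\langle P\rangle\vdash c:\langle Q\rangle$, then $P(z)$ implies $Q(c(z))$ for every state $z$.

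Fact (D1) is the invariant case of [2, Lemma 4], in the form in which [3] applies it. It involves neither ODEs nor zero-crossings. Fact (D2) restates singleton typing and subtyping.

**Lemma 1 (Sign change).** *If $g$ is continuous on $[s,t]$ and $g(s)<0<g(t)$, then $g$ has a zero-crossing in $(s,t)$.*

The proof is in Appendix A.

**Theorem 1 (Continuous Type Preservation).** *In the system of Sections 4, 6 and 7, suppose that $\Gamma\approx(S;\sigma)$ and $\Gamma\vdash e:\langle\phi\rangle$. Suppose that $e$ steps in $(S;\sigma)$ to $e'$, with trace $v$, duration $t_r$ and, if $t_r<\infty$, reset value $v_r$. Then:*

1. *$\phi(v(t))$ holds for every real $t\in[0,t_r]$;*
2. *$\Gamma\vdash v_r:\langle\phi\rangle$ if $t_r<\infty$;*
3. *$\Gamma\vdash e':\langle\phi\rangle$.*

The proof, in Appendix B, considers one real time $t\le t_r$, so it does not matter whether the segment ends. By Lemma 1, no active guard has become positive by time $t$. The functions in the atoms of $I$ have therefore not increased, and $P$ follows. After a reset, the start condition of the branch that fired serves as the start condition of the new initializer.

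The proof creates no new start condition. The theorem therefore also holds for a checker that accepts only some start conditions, such as those it can verify arithmetically, provided it accepts the same ones in (T1) and (T2).

## 8 Verifying the Examples

Once a program is typed, repeated use of Theorem 1 gives safety at every step of its execution.

### 8.1 Water Tank

Let $P$ be $1\le\ell\le9$, and let each $K_i$ say that both guards are active. For such a state $w$, the set $A_w$ is exactly the set where $P$ holds, and it contains $w$. Hence true is a witness. The initializer and the resets produce $(5,5)$, $(9,-5)$ and $(1,5)$, and both guards are active at each of these.

### 8.2 Automatic Braking

Let $P$ be $h<0$, which implies $p<5$. Let $K_0$ be $h+0.1<0$. It holds initially, since $h(0,1,1)=-2.5$. It makes the first guard active, so true is a witness.

Let $K_1$ and $K_2$ be $P\wedge(\alpha=\beta\vee q=\alpha=0)$, which both resets establish. Along any solution from such a state, $\dot h=q(1-\alpha/\beta)$ vanishes. Hence $P$ is a witness.

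## 9 Related Work

*Verification via Types.* The closest work is [3], which contains the only earlier proof of Theorem 1 that we know. The theorem, the type system and the notion of an active guard are due to its authors. So is the order of reasoning, from guards to the differential invariant to the reset. We change how zero-crossings are found, and we remove the duplicated finite and infinite arguments and the appeal to dL. The discrete theory is that of Chen et al. [2], and the syntactic approach to soundness goes back to Wright and Felleisen [9].

*Hybrid Semantics.* Dane et al. list the statement of Lemma 1 as their first desirable property of zero-crossings. They assert it without proof, and their preservation argument instead locates a first exit time and works backward through an interval of zeros. Our minimization is borrowed from the textbook proof of Darboux's theorem on derivatives [7, Theorem 5.12]. The additional observation is that a connected component of the set of minimizers satisfies all three clauses of Definition 1. Imada et al. [4] take a different route to continuous-time invariants, using infinitesimal time steps in an imperative language.

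*Verifying Hybrid Systems.* Differential invariants, and their justification by the mean value theorem, are due to Platzer [5, 6]. Requiring the differential condition only along solutions, as in (K2), follows the axiom DI of [6]. The monotonicity step in Appendix B is this standard argument written out; see also [8, Appendix A.3].

## 10 Discussion

The continuous part of type preservation rests on two facts of calculus. A derivative vanishes at an interior minimum, and a function with nonpositive derivative does not increase. The proof needs neither uniqueness of solutions nor the order in which simultaneous events are resolved.

It uses Definition 1 only through Lemma 1 and the vanishing of a guard at its crossing, so it applies to any event detector with these two properties. Like the original, Theorem 1 concerns steps that occur. It does not assert that solutions exist, or that an execution continues past a Zeno time.

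## A Proof of Lemma 1

Let $G(r)=\int_s^r g$, and let $M$ be the nonempty compact set where $G$ attains its minimum on $[s,t]$. Since $G'(s)<0<G'(t)$, we have $M\subset(s,t)$, and so $g=G'=0$ on $M$.

Let $[a,b]$ be a connected component of $M$, possibly a single point. There are points $r<a$ outside $M$ arbitrarily close to $a$. For these, $\int_r^a g=G(a)-G(r)<0$, so $g$ is negative somewhere in $(r,a)$. Symmetrically, $g$ is positive at points arbitrarily close to $b$ on its right. Thus $b$ is a zero-crossing. ∎

## B Proof of Continuous Type Preservation

Since $e$ steps, it is not $[\infty]$. It is therefore typed by (T-DER-FIN), possibly followed by subtyping, which we absorb into (T3). So (T1)–(T3) hold with $\tau=\langle\phi\rangle$, and (D2) gives

$$
P(z)\ \Rightarrow\ \phi(c(z))\qquad\text{for every state }z. \tag{$*$}
$$

**Conclusion 1.** By (T1) and (D1), $w_0$ satisfies $K_0$. Let $I$ be the witness of $K_0$, and fix a real $t\in[0,t_r]$.

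If a guard $u$ is active at $w_0$, then $u\circ y$ is nonpositive at $0$ and negative at all sufficiently small positive times. Were it positive at some $r\le t$, Lemma 1 would give a zero-crossing in $(0,r)$, earlier than $t_r$. Hence $y$ stays in $A_{w_0}$ on $[0,t]$, and (K2) applies.

For each atom $h\le0$ or $h<0$ of $I$, we now have $(h\circ y)'\le0$ on $[0,t]$, so $h(y(t))\le h(w_0)$. Every atom true at $w_0$ is thus true at $y(t)$. Since $I$ is built with $\wedge$ and $\vee$ and holds at $w_0$ by (K1), it holds at $y(t)$. Then (K2) gives $P(y(t))$, and $(*)$ gives $\phi(v(t))$.

**Conclusions 2 and 3.** If $t_r=\infty$, then $e'=[\infty]$ has every type and nothing remains to prove.

Otherwise $y(t_r)$ satisfies $P$, as just shown, and it satisfies $u_j=0$ by Definition 1. So the context of (T2) for branch $j$ corresponds with $(S;\sigma[x\mapsto y(t_r)])$. By (D1), the emitted state $w$ satisfies $K_j$, and $d_j'$ satisfies the same premise (T2) as $d_j$.

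By (K1) and $(*)$, the value $v_r=c(w)$ satisfies $\phi$, so (D2) gives Conclusion 2. It also gives $\Gamma\vdash w:\langle K_j\rangle$, which is (T1) for $e'$ with $K_j$ in the role of $K_0$. The other premises are unchanged, so (T-DER-FIN) gives Conclusion 3. ∎

## C The Reading of the Rules

This appendix is not used in the proof. It lists the points at which we make the text of [3] precise, each with a counterexample to the alternative. Items 1–4 agree with the proofs in [3, Appendices B–D], and item 5 agrees with its examples. Every program below has $\dot x=1$, output $x$ and $\phi=P$. Let $e_*$ be the one with initial value $0$ and the reset $\mathsf{up}(-1)\to0$, which never fires.

1. **Positive guards are not active.** The printed test $u<0\vee(u=0\Rightarrow\dot u<0)$ is passed whenever $u>0$. Take initial value $1$, reset $\mathsf{up}(x)\to1$, $P=(x\le2)$ and $I=\text{true}$. The program would be accepted because $x\le0$ implies $P$, yet its trajectory is $1+t$.

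2. **An infinite duration means that no crossing occurs.** The printed flow rule offers $t_r=\infty$ as an unconditional alternative. The well-typed program with initial value $-1$, reset $\mathsf{up}(x)\to-1$ and $P=(x\le0)$ could then run past $0$.

3. **The witness holds initially.** The printed refinement omits $I(w)$. Then $e_*$ would be accepted with $P=(x\le1)$ and $I=(1\le0)$, since $\dot I$ is $0\le0$ and $I\Rightarrow P$ is vacuous.

4. **The obligations for a segment do not assume that it is safe.** The printed rule places them under the hypothesis that $x$ satisfies $P$. Read literally, this accepts $e_*$ with $P=I=(x^2\le0)$, because $P$ implies $\dot I=(2x\le0)$. Platzer [5, Section 3] discusses this circularity. The same example shows that checking (K2) only at the starting state is insufficient. Similarly, assuming $x:\langle P\rangle$ in (T1) would accept $e_*$ with $P=\text{false}$. The hypothesis about the *pre-reset* state in (T2) is sound, and we keep it.

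5. **Global constants have known values.** Let $k$ have value $1$. Take initial value $k-1$, reset $\mathsf{up}(x-k)\to k-1$ and $P=(x\le k)$. The program can be typed without knowing $k$. But Conclusion 2 asks for $0:\langle v\le k\rangle$, which cannot be derived from $k:\mathsf{float}$ alone.
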